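# Minimally Constrained Batch Reinforcement Learning: Tight Limits on Shift-Invariant Value Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch reinforcement learning (RL) methods penalize their critics to keep extrapolated Q-values from exploding. We determine how weak such a penalty can be. We study fitted Q-iteration with one critic, finitely many actions and exact maximization, on data closed under transitions, such as complete episodes. We consider penalties, convex or not, that depend only on differences between Q-values at a state, are smallest when those values agree, and need no behavior model.

Any such penalty that makes the iteration converge to the truth on one-parameter, zero-reward problems is pointwise at least the squared hinge of the CDC algorithm with weight $\eta^*=\gamma^2/(4(1-\gamma))$. With any larger weight, that hinge makes the iteration a contraction on every convex function class. The price is high. For rewards in $[0,1]$ and horizon $H=1/(1-\gamma)\ge100$, every such convergent penalty keeps even a tabular critic within $5\sqrt H$ of the behavior policy's value. This order is attained, whereas an equally stable penalty that knows the behavior policy can gain order $H$.

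## 1 Introduction

A batch RL agent learns from a fixed dataset, so it cannot correct an optimistic value estimate by trying the action. With function approximation, an inflated value at an unobserved action raises the regression targets, and fitting those targets inflates it further. Fakoor et al. [1] call this loop *extra-overestimation*. Their algorithm, CDC, counters it with a squared hinge of weight $\eta$ on the amount by which a candidate action's value exceeds that of the logged action. A second penalty, of weight $\lambda$, keeps the actor near the data. Neither requires an estimate of the behavior policy.

The hinge controls Q-values well in their experiments, but their theory does not reach the loop itself. Their contraction result (Theorem 1 of [1]) sets function approximation aside. Their overestimation bound (Theorem 3 of [1]) concerns one penalty step at one state. It is therefore unclear whether the hinge stops the loop, and whether a gentler penalty could do so with less bias.

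This paper answers both questions for exact updates of a single critic on data closed under transitions. The hinge works for every convex function class exactly when $\eta$ exceeds
$$\eta^*:=\frac{\gamma^2}{4(1-\gamma)},$$
which is about $24.5$ at the discount $\gamma=0.99$ used in [1]. Our main contribution is the converse: no penalty built on the same principles can lie below this hinge anywhere. As a result, at long horizons, every such penalty that guarantees stability leaves the critic close to the behavior policy's value. Access to the behavior policy removes this barrier. We also show that $\eta^*$ is the threshold for boundedness under gradient training with sampled actions and learned bounded features, when the actor is exact and there is no target network.

## 2 Background

Consider a Markov decision process (MDP) with discount $\gamma\in(0,1)$ and a finite action set $A$ with $|A|\ge2$. No bound below depends on $|A|$. Write $H=1/(1-\gamma)$.

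A dataset is a finitely supported distribution $\mu$ over transitions $(s,a,r,s')$. The next state may be terminal, in which case its value is zero. The behavior policy $\pi_b(\cdot|s)$ is the conditional law of $a$ under $\mu$, and $\|\cdot\|$ is the $L^2(\mu)$ norm.

We call $\mu$ **closed** if $\mu(s'=x)\le\mu(s=x)$ for every nonterminal state $x$. Any collection of complete episodes is closed, even after shuffling, and so is stationary data. Closedness says nothing about which actions are covered. It gives
$$\mathbb E_\mu[V(s')^2]\le\mathbb E_\mu[V(s)^2]\quad\text{for every }V.\tag{1}$$

Given a function class $\mathcal F$, a backup $B$ and a penalty $\Psi$, we study the update
$$V_t(s)=B(Q_t(s,\cdot)),\qquad Q_{t+1}\in\operatorname*{argmin}_{Q\in\mathcal F}\ \mathbb E_\mu\Big[\big(Q(s,a)-r-\gamma V_t(s')\big)^2+\Psi\big(Q(s,\cdot),\pi_b(\cdot|s)\big)\Big].\tag{2}$$

A **backup** is a map $B:\mathbb R^A\to\mathbb R$ with $B(\theta q+z\mathbf 1)=\theta B(q)+z$ for all $\theta\ge0$ and $z\in\mathbb R$. The main case is $B=\max$. Averaging under a fixed policy is another.

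A **penalty** is a real function $\Psi(q,b)$ of a vector $q\in\mathbb R^A$ and an action distribution $b$. It is lower semicontinuous in $q$ and satisfies two principles taken from the design of CDC:

- **(P1)** Only relative values matter: $\Psi(q+z\mathbf 1,b)=\Psi(q,b)$.
- **(P2)** Equal values cost nothing: $\Psi(q,b)\ge\Psi(0,b)=0$.

A penalty is **behavior-free** if $\Psi(q,b)=\sum_ab(a)\psi_a(q)$, so that it can be evaluated one logged action at a time. CDC maximizes over $N$ actions sampled from its actor. As $N\to\infty$ with an actor of full support, its update for one critic becomes (2) with $B=\max$ and
$$\psi_a(q)=\eta\,(\max q-q_a)^2.\tag{3}$$

### 2.1 A Minimal Test for Extra-Overestimation

Take one state that returns to itself with zero reward, any behavior distribution $b$, and a one-parameter class $\{\theta\phi:\theta\in\mathbb R\}$ with $\phi\in\mathbb R^A$. The data are closed, and the true Q-function of every policy is $0$, which lies in the class. We call a penalty **sound** if $V_t\to0$ along every run of (2) on every such problem.

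Positive results need some condition like closedness. Suppose the data consist of one zero-reward transition from a state valued $\theta$ to a state valued $2\theta$, with values independent of the action [2]. Then every penalty vanishes and $\theta_{t+1}=2\gamma\theta_t$.

## 3 Methods

The analysis is organized around the *gap* between the backed-up value and the mean value of logged actions,
$$G(q,b):=B(q)-\mathbb E_{a\sim b}[q_a].$$

### 3.1 Q-Value Regularization

We first bound every sound penalty from below, without assuming convexity or smoothness.

**Theorem 1.** *For any backup, a sound penalty satisfies*
$$\Psi(q,b)>\eta^*G(q,b)^2-\mathrm{Var}_b(q)\qquad\text{whenever }G(q,b)\ne0.\tag{4}$$
*In particular, a sound behavior-free penalty satisfies*
$$\psi_a(q)\ge\eta^*\,(B(q)-q_a)^2\qquad\text{for all }a,q.\tag{5}$$
*If the reverse of (4) holds strictly at some $(q,b)$, and $\Psi(\theta q,b)=\theta^2\Psi(q,b)$ for $\theta\ge0$, then $|V_t|$ grows geometrically along a run on a test problem.*

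The proof is in Appendix A.1. From a single violating vector it builds a feature for which (2) descends a potential and cannot reach the true value.

**Remark 1 (Coverage does not help).** For a behavior-free penalty, both sides of (4) are continuous in $b$. Hence (5) holds even if soundness is required only when the data contain every action.

To match the bound, we measure the curvature of a convex penalty against the change in the gap. For given $q,q',b$, put $f(u)=\Psi(q+u(q'-q),b)$. The **strength** of $\Psi$ is
$$\sigma:=\inf\frac{f'(1^-)-f'(0^+)}{2\,\big(G(q',b)-G(q,b)\big)^2},$$
where the infimum is over all $q,q',b$ with nonzero denominator. Let $\kappa(\sigma)=\frac12\big(1+\sqrt{1+1/\sigma}\big)$. Then $\gamma\kappa(\sigma)<1$ exactly when $\sigma>\eta^*$.

**Theorem 2.** *Let $\Psi$ be convex in $q$, satisfy (P1), and have strength $\sigma$. Condition (P2) is not needed.*

1. *Let $\sigma>0$, let $\mu$ be closed, and let $\mathcal F$ be a convex class on which the minimum in (2) is attained for every $V_t$. Then the map $V_t\mapsto V_{t+1}$ is single-valued and $\gamma\kappa(\sigma)$-Lipschitz in $L^2(\mu)$.*
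2. *If $\Psi$ is behavior-free, this constant cannot be lowered, even for one state and an affine line $\mathcal F$. If also $0\le\sigma<\eta^*$, some such problem has two fixed points.*
3. *For $B=\max$, both the hinge (3) and the* centered hinge *$\Psi=\eta\,G(q,b)^2$ have strength $\eta$.*

Appendix A.2 contains the proof. For $\eta>\eta^*$, Banach's theorem gives geometric convergence of $V_t$ to the unique fixed point of the penalized update. This needs no action coverage, realizability or Bellman completeness. On a test problem that fixed point is $0$, so the two theorems meet.

**Corollary 1.** *Let $B=\max$. The hinge (3) is sound if and only if $\eta>\eta^*$. The pointwise infimum of all sound behavior-free penalties is $\eta^*(\max q-q_a)^2$.*

**Remark 2 (The square is essential).** A Lipschitz penalty has strength zero, as one sees by taking $q=0$ and scaling up $q'$. This covers the unsquared hinge, the log-sum-exp penalty of CQL [5] and the large-margin loss of [6]. When used in (2), each admits two fixed points on some one-state problem, whatever its weight.

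### 3.2 The Price of Stability

A penalty that is strong enough for the worst features also acts on harmless ones. To measure its cost, take a finite MDP with rewards in $[0,1]$, unlimited data and an unrestricted critic. A **tabular fixed point** is a function $Q$, with $V(s)=B(Q(s,\cdot))$, such that each $Q(s,\cdot)$ minimizes
$$\mathbb E_{a\sim\pi_b(\cdot|s)}\big(q_a-y(s,a)\big)^2+\Psi\big(q,\pi_b(\cdot|s)\big),\qquad y(s,a)=\mathbb E[r+\gamma V(s')\mid s,a].\tag{6}$$
With $B=\max$, full coverage and no penalty, $V$ is the optimal value, which can exceed $V^{\pi_b}$ by order $H$.

**Theorem 3.** *Let $\gamma\ge0.99$.*

1. *For any backup and any sound behavior-free penalty, every tabular fixed point satisfies $\max_s|V(s)-V^{\pi_b}(s)|\le5\sqrt H$.*
2. *For $B=\max$ and the hinge (3) with $\eta^*<\eta\le H$, some two-action problem has a tabular fixed point with $V(s)-V^{\pi_b}(s)\ge\sqrt H/25$ at a state $s$.*
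3. *For $B=\max$ and the centered hinge with $\eta^*<\eta\le H$, some two-action problem has a tabular fixed point with $V(s)-V^{\pi_b}(s)\ge H/7$ at a state $s$.*

The proof is in Appendix A.3. Thus the largest improvement that a sound behavior-free critic can represent is a $\Theta(H^{-1/2})$ fraction of the value range. The centered hinge has the same contraction guarantee and can represent a constant fraction, but it requires the mean of $Q$ under $\pi_b$.

A greedy policy may still improve on $\pi_b$, as one step of policy iteration does. It also inherits the weakness of a single step.

**Corollary 2.** *Let $\gamma\ge0.99$, $B=\max$ and $0<p\le1/2$. There is a two-step problem with optimal return at least $\gamma$ and a behavior policy of full support, which is uniform at the first step and takes the best action with probability $p$ at the second. On this problem, every tabular fixed point of every sound behavior-free penalty has a greedy policy with return $p+5\sqrt p/H$.*

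### 3.3 Policy Regularization and Sampled Actions

We now restore the actor and a finite $N$. Call the actor **exact** if, at each state in the data, $\pi_t(\cdot|s)$ maximizes the CDC objective
$$\mathbb E_{a\sim\pi}[Q_t(s,a)]+\lambda\,\mathbb E_{a\sim\pi_b(\cdot|s)}[\log\pi(a)]$$
over all distributions $\pi$. The hinge limits only upward extrapolation. The actor limits the other direction.

**Lemma 1.** *For an exact actor with $\lambda\ge0$ and any nonincreasing function $h$, we have $\mathbb E_{\pi_t}[h(Q_t(s,a))]\le\mathbb E_{\pi_b}[h(Q_t(s,a))]$ at each state in the data.*

Let $Q_t=\langle w_t,\phi_t\rangle$, where the features satisfy $|\phi_t(s,a)|\le1$ and may depend on the past in any way. For example, they may be the normalized last hidden layer of a network under training.

At step $t$, draw a transition from $\mu$, and draw $N$ actions from $\pi_t$ at each of $s$ and $s'$. Let $U_t$ and $U_t'$ be the largest sampled Q-values at these two states, with $U_t'=0$ if $s'$ is terminal. Let $\hat a$ attain $U_t$, and put $D_t=[U_t-Q_t(s,a)]_+$. The gradient step of CDC with one critic and no target network is
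$$w_{t+1}=w_t-\alpha\Big[\big(Q_t(s,a)-r-\gamma U_t'\big)\phi_t(s,a)+\eta D_t\big(\phi_t(s,\hat a)-\phi_t(s,a)\big)\Big].\tag{7}$$

**Theorem 4.** *Let the actor be exact, with any $N\ge1$ and $\lambda\ge0$.*

1. *If $\eta>\eta^*$, there are $\alpha_0,C>0$, depending only on $\gamma$ and $\eta$, such that for every closed dataset, $0<\alpha\le\alpha_0$ and $T\ge1$,*
$$\frac1T\sum_{t<T}\mathbb E\big[Q_t(s,a)^2+U_t^2\big]\le C\Big(\|r\|^2+\frac{|w_0|^2}{\alpha T}\Big).$$
2. *If $0\le\eta<\eta^*$, there is a two-action test problem on which, for every $\alpha>0$ and all large enough $w_0$, the values grow geometrically with probability at least $1/2$.*

Appendix A.4 proves both results. It matters that (7) penalizes the same critic and actor that form its target. If the critic is fully refitted against a frozen actor, it can move its optimism to actions that the actor does not yet sample.

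**Proposition 1.** *Alternate exact actor updates with exact minimization of the expected CDC critic loss, in which the target and the hinge both use $N$ samples from the current actor. There is a one-state, three-action, zero-reward problem with two linear features on which, for every $\eta>0$, $\lambda\ge0$ and $N\ge1$, the logged action's value at least doubles at each iteration from a suitable initialization.*

The proof is in Appendix A.5.

## 4 Related Work

Divergence under function approximation goes back to Baird [4] and to Tsitsiklis and Van Roy [2]. Our test problems adapt the example of [2], with extrapolation across actions in place of states. Inequality (1) underlies the convergence of on-policy TD learning [3]. Convergence for control has been obtained by restricting the approximator [7], by relating the behavior policy to the greedy policies [8], and by reweighting the data [9].

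The closest results use ridge regularization to make linear Q-learning converge [10–12]. Their conditions are sufficient ones and depend on the features, and the penalty shrinks all values toward zero. Manek and Kolter [13] show by example that this bias can be severe. Our threshold depends only on $\gamma$, is exact, and covers all convex classes, although it needs closed data. We know of no earlier lower bound that applies to all penalties satisfying (P1) and (P2).

One-step methods estimate the behavior value by design [16, 17], and [16] uses a squared ranking loss similar to (3). Eysenbach et al. [18] prove that one particular critic regularizer, at one coefficient, is equivalent to one-step RL. Theorem 3 shows that soundness alone forces every behavior-free penalty toward behavior value estimation.

Several proof ideas are borrowed. Theorem 2 combines the firm nonexpansiveness of proximal maps [15] with a comparison between loss curvature and target sensitivity, which Asadi et al. [14] develop in parameter space. Theorem 3 uses a total-variance argument as in [19]. Theorem 4 uses the squared-norm drift argument familiar from linear TD and Q-learning [20, 21].

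## 5 Examples

We evaluate the bounds in closed form at $\gamma=0.99$, where $\eta^*=24.5025$. Take one state, a logged action with feature $99$, and an unseen action with feature $101$. With reward $r\ge0$ and $\theta_t\ge0$, the hinge update is
$$\theta_{t+1}=\frac{99\,r+9899.01\,\theta_t}{9801+4\eta}.$$
An extrapolation of about two percent therefore defeats every $\eta<\eta^*$. If $r>0$, it does so from $\theta_0=0$.

| $\eta$ | 1 | 5 | 20 | 25 | 50 | 200 |
|---|---|---|---|---|---|---|
| Growth factor in this example | 1.0096 | 1.0079 | 1.0018 | 0.9998 | 0.9898 | 0.9338 |
| Worst-case constant $\gamma\kappa(\eta)$ | 1.1950 | 1.0372 | 1.0022 | 0.9998 | 0.9949 | 0.9912 |

Four of the twelve weights searched in [1] lie above the threshold. Unseen actions are not needed for failure. If two actions with features $97$ and $101$ are logged equally often, the growth factor is $9899.01/(9805+8\eta)$, which exceeds one for $\eta\le11.75$.

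### 5.1 Offline Policy Evaluation

Fakoor et al. also add their hinge to fitted Q-evaluation, where $B(q)=\mathbb E_\pi[q]$ for a fixed policy $\pi$. Choose an action $a$ with $\pi(a)<1$, let $q$ be its indicator, and let $b$ be the point mass at $a$. The hinge is zero, while $G=\pi(a)-1\ne0$. By Theorem 1, values explode on a test problem for every $\eta$ and $N$.

The two-sided penalty $\eta(B(q)-q_a)^2$ has strength $\eta$, so it restores convergence on closed data when $\eta>\eta^*$. Theorem 3 then applies, and the tabular estimate stays within $5\sqrt H$ of $V^{\pi_b}$ regardless of $\pi$.

## 6 Discussion

Among behavior-free penalties, the squared hinge of CDC is the weakest shape that guarantees stability, and $\eta^*$ is its critical weight. Redesigning the penalty cannot lift the $\sqrt H$ barrier. A method must instead use the behavior policy, restrict the features, give up worst-case stability, or leave the framework of Section 2. Implicit Q-learning [22] takes the last route by fitting a separate value function. These are worst-case statements about a single critic. They do not predict divergence on any particular benchmark, and they do not cover ensembles or slowly moving target networks.

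## Appendix A: Proofs

### A.1 Proof of Theorem 1

Fix $q,b$ with $G=G(q,b)\ne0$, and put $v=\mathrm{Var}_b(q)$. Let $\phi$ be the shift of $q$ whose mean under $b$ is
$$m=\frac{\gamma G}{2(1-\gamma)}.$$
Then $\gamma B(\phi)=\gamma(m+G)=(2-\gamma)m\ne0$ and $(1-\gamma)m^2=\eta^*G^2$. Put $k=(2-\gamma)m^2$, and run the test problem with feature $\phi$ from $\theta_0=1$.

If $\theta_t\ge0$, the target is $(2-\gamma)m\theta_t$. Up to a constant, and using (P1), the loss in (2) is
$$(m^2+v)\theta^2-2k\theta_t\theta+\Psi(\theta q,b).$$
This is lower semicontinuous and coercive, so it has a minimizer. By (P2), it is zero at $\theta=0$ and positive for $\theta<0$. Hence $\theta_{t+1}\ge0$.

Up to another constant, the loss equals $F(\theta)+k(\theta-\theta_t)^2$, where
$$F(\theta)=\Psi(\theta q,b)-(\eta^*G^2-v)\,\theta^2.$$
Comparing $\theta_{t+1}$ with $\theta_t$ gives $F(\theta_{t+1})\le F(\theta_t)-k(\theta_{t+1}-\theta_t)^2$.

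Suppose (4) fails, so that $F(1)\le0$. Either $\theta_t=1$ for all $t$, or there is $\delta>0$ with $F(\theta_t)\le-\delta$ from the first move onward. In the second case $\theta_t^2\ge\delta/(\eta^*G^2)$, because $F(\theta)\ge-\eta^*G^2\theta^2$. In both cases $V_t=\theta_tB(\phi)$ stays away from zero, so $\Psi$ is not sound. This proves (4).

Taking $b$ to be a point mass gives (5) when $B(q)\ne q_a$. Otherwise (5) follows from (P2).

Under the last hypothesis of the theorem, $G\ne0$ by (P2), and $F(\theta)=F(1)\theta^2$ on $\theta\ge0$ with $F(1)<0$. Also $k+F(1)=m^2+v+\Psi(q,b)>0$. Thus $\theta_{t+1}=k\theta_t/(k+F(1))$, and the factor exceeds one. ∎

### A.2 Proof of Theorem 2

**Part 1.** Let $Q,Q'$ minimize the loss for targets $y,y'$. Let $f_s$ be the penalty at state $s$ along the segment from $Q$ to $Q'$. This segment lies in $\mathcal F$, so optimality at its two ends gives
$$2\langle Q-y,Q'-Q\rangle+\mathbb Ef_s'(0^+)\ge0,\qquad 2\langle Q'-y',Q-Q'\rangle-\mathbb Ef_s'(1^-)\ge0.$$
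Put $x=\|Q'-Q\|$ and $e=\|y'-y\|$, and let $d$ be the norm of the difference between the gaps of $Q'$ and $Q$. Adding the inequalities and using the definition of strength gives $x^2+\sigma d^2\le xe$. Equivalently,
$$(x-e/2)^2+\sigma d^2\le e^2/4.$$
By Cauchy–Schwarz, $(x-e/2)+d\le\sqrt{1+1/\sigma}\;e/2$, so $x+d\le\kappa(\sigma)e$.

A backed-up value is the behavior mean of $Q$ plus the gap. By Jensen's inequality, the two backed-up values therefore differ by at most $x+d$ in norm. By (1), $e$ is at most $\gamma$ times the distance between the two inputs. This proves the Lipschitz bound, and the case $e=0$ shows that the map is single-valued.

**Part 2.** For a behavior-free penalty, the numerator in the definition of $\sigma$ is linear in $b$ and nonnegative, and the denominator is convex in $b$. The infimum can therefore be taken over point masses. Choose $a,q,q'$ with ratio $\bar\sigma$ as close to $\sigma$ as desired, and let $\Delta\ne0$ be the change in the gap.

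Take a single self-loop with logged action $a$. For $c>0$, put $x=\Delta/c$ and let $\mathcal F$ be the line $Q_u=q+u(q'-q+z\mathbf 1)$, with $z$ chosen so that $Q_1(a)-Q_0(a)=x$. The loss $(Q_u(a)-y)^2+f(u)$ is strongly convex in $u$. It is minimized at $u=0$ and at $u=1$ for the respective targets
$$y_0=Q_0(a)+\frac{f'(0^+)}{2x},\qquad y_1=Q_1(a)+\frac{f'(1^-)}{2x}.$$
Here $y_1-y_0=x(1+\bar\sigma c^2)$, while $B(Q_1)-B(Q_0)=x(1+c)$. The map $V_t\mapsto V_{t+1}$ thus has a difference quotient equal to
$$\frac{\gamma(1+c)}{1+\bar\sigma c^2}.$$
If $\bar\sigma>0$, this equals $\gamma\kappa(\bar\sigma)$ at $c=\sqrt{1+1/\bar\sigma}-1$, which proves sharpness.

If $\sigma<\eta^*$, take $\bar\sigma<\eta^*$. The quotient tends to $\gamma$ as $c\to0$ and exceeds one for some $c$, including when $\bar\sigma=0$. Choose $c$ so that it equals one, and set $r=y_0-\gamma B(Q_0)$. Then $r+\gamma B(Q_1)=y_1$, so both $Q_0$ and $Q_1$ are fixed points.

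**Part 3.** For $B=\max$, the gap $\delta(u)$ along a segment is convex and nonnegative. For $f=\eta\delta^2$ this gives
$$f'(0^+)\le2\eta\,\delta(0)\big(\delta(1)-\delta(0)\big),\qquad f'(1^-)\ge2\eta\,\delta(1)\big(\delta(1)-\delta(0)\big).$$
Subtracting shows that the centered hinge has strength at least $\eta$, and $q=0$ gives equality. The hinge (3) agrees with the centered hinge on point masses, which determine its strength by Part 2. ∎

### A.3 Proofs of Theorem 3 and Corollary 2

**Part 1.** Fix a state, let $q$ minimize (6), and take all moments under $b=\pi_b(\cdot|s)$. By (P1), $q$ has the same mean $\bar y$ as $y$. Hence $V(s)=\bar y+G(s)$, where $G(s)=G(q,b)$.

By (5), $\Psi(q,b)\ge\eta^*(G^2+\mathrm{Var}\,q)$. Comparing $q$ with the constant vector $\bar y\mathbf 1$, whose penalty is zero, gives
$$(1+\eta^*)\mathrm{Var}\,q+\eta^*G^2\le2\,\mathrm{Cov}(q,y)\le(1+\eta^*)\mathrm{Var}\,q+\frac{\mathrm{Var}\,y}{1+\eta^*}.\tag{8}$$
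Writing $W(s)=\mathrm{Var}\,y$, we obtain
$$|G(s)|\le\zeta\sqrt{W(s)},\qquad \zeta=\frac1{\sqrt{\eta^*(1+\eta^*)}}=\frac4{\gamma(2-\gamma)H}\le\frac{4.001}H.\tag{9}$$

Unrolling $V=\bar y+G$ along behavior trajectories gives $V(s)-V^{\pi_b}(s)=\mathbb E_s\sum_t\gamma^tG(s_t)$. It therefore suffices to bound the finite quantity
$$g=\max_s\mathbb E_s\sum_t\gamma^t|G(s_t)|.$$

Subtract $1/2$ from the rewards and $H/2$ from all values. This leaves $G$ and $W$ unchanged, and now $|r|\le1/2$ and $|V|\le H/2+g$. By convexity,
$$(r+\gamma V(s'))^2\le(1-\gamma)(Hr)^2+\gamma V(s')^2.$$
Since $W=\mathbb E_by^2-(V-G)^2$, Jensen's inequality gives
$$W(s)\le H/4+\gamma\,\mathbb E[V(s')^2\mid s]-V(s)^2+(H+2g)|G(s)|.$$
The terms in $V^2$ telescope along a trajectory, so
$$\mathbb E_s\sum_t\gamma^tW(s_t)\le H^2/4+(H+2g)g\le\big(H/2+\sqrt2\,g\big)^2.$$
By (9) and Cauchy–Schwarz, $g\le\zeta\sqrt H\,(H/2+\sqrt2\,g)$. For $H\ge100$ this implies $g\le2.001\sqrt H+0.57g$. Hence $g\le5\sqrt H$.

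**A two-action calculation.** Let the actions with higher and lower targets have probabilities $b_+$ and $b_-$, and let their targets differ by $Y\ge0$. A minimizer of (6) has mean $\bar y$. Its values differ by some $x\ge0$ in the same order, because a negative $x$ is worse than $x=0$. Thus $V=\bar y+b_-x$.

The squared error is $b_+b_-(x-Y)^2$. The hinge adds $\eta b_-x^2$, and the centered hinge adds $\eta b_-^2x^2$. The respective minimizers are
$$x=\frac{b_+Y}{b_++\eta}\qquad\text{and}\qquad x=\frac{b_+Y}{b_++\eta b_-}.\tag{10}$$

**Part 2.** Take states $-L,\dots,L$, where $L=\lceil2\sqrt H\rceil+3\le2.4\sqrt H$. The two ends are absorbing, and elsewhere the actions move one step up or down. The reward at state $i$ is $\frac12+\frac i{2L}$ and the behavior is uniform, so $V^{\pi_b}(0)=H/2$.

Put $\beta=1/(1+2\eta)$, so that $1/(2.01H)\le\beta\le3/H$. By (10), $V=\bar y+\beta Y/2$. This is the Bellman optimality equation for choosing an upward probability from $\{(1\pm\beta)/2\}$. It has a solution, which is at least the value of the walk $X_t$ that always uses $(1+\beta)/2$.

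Start this walk at $0$. Its drift up to time $H$ is at most $3$. Kolmogorov's maximal inequality then gives $\Pr(|X_u|<L)\ge3/4$ for $u\le H$. Since $\mathbb EX_t=\beta\sum_{u<t}\Pr(|X_u|<L)$,
$$V(0)-\frac H2\ge\frac{\beta H}{2L}\sum_{u\ge0}\gamma^{u+1}\Pr(|X_u|<L)\ge\frac{3\gamma(1-e^{-1})\beta H^2}{8L}\ge\frac{\sqrt H}{25}.$$

**Part 3.** At state $s$, one action pays $1$ and stays, and has behavior probability $\gamma$. The other pays $0$ and enters an absorbing state with zero reward. Then $V^{\pi_b}(s)=\gamma/(1-\gamma^2)\le H/2$.

By (10), we obtain a fixed point by giving the absorbing state value zero and solving $V(s)=(1-p')(1+\gamma V(s))$, where
$$p'=\frac{\eta(1-\gamma)^2}{\gamma+\eta(1-\gamma)}\le\frac{1-\gamma}{1+\gamma}.$$
The solution is $V(s)=(1-p')/(1-\gamma+\gamma p')\ge0.66H$, which exceeds $V^{\pi_b}(s)$ by more than $H/7$. ∎

**Proof of Corollary 2.** Let $\delta=p+5\sqrt p/H$. At the first state, one action pays $0$ and leads to the second state. Every other action pays $\delta$ and stops. At the second state, the action with behavior probability $p$ pays $1$, the others pay $0$, and all stop. Stopping means entering an absorbing state with zero reward. The optimal return is at least $\gamma$.

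By (9), the absorbing state has value zero and the second state has value at most $p+\zeta\sqrt p<\delta$. At the first state, the stopping actions therefore share a target that is higher than that of continuing. By (8), $\mathrm{Cov}(q,y)\ge0$ there. Hence the mean Q-value of the stopping actions is at least the Q-value of continuing, and some stopping action is greedy. Its return is $\delta$. ∎

### A.4 Proofs of Lemma 1 and Theorem 4

**Proof of Lemma 1.** For $\lambda=0$ the actor is greedy and the claim is immediate. For $\lambda>0$, write $q=Q_t(s,\cdot)$ and $b=\pi_b(\cdot|s)$. The maximizer $\pi$ is positive wherever $b$ is. On its support, $q_a+\lambda b(a)/\pi(a)$ equals a constant $Z$, so $\pi(a)-b(a)$ has the sign of $q_a-(Z-\lambda)$. Off its support, $\pi(a)=b(a)=0$. Therefore
$$\sum_a\big(\pi(a)-b(a)\big)\big(h(q_a)-h(Z-\lambda)\big)\le0,$$
which is the claim. ∎

**Proof of Theorem 4, Part 1.** Condition on the past and drop the index $t$. Write $Q=Q_t(s,a)$, $x^2=\mathbb EQ^2$ and $d^2=\mathbb ED^2$.

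For positive parts we have $U_+\le Q_++D$. For negative parts, $U$ is at least the value of the first sampled action, so Lemma 1 gives $\mathbb EU_-^2\le\mathbb EQ_-^2$. Together with closedness, this yields
$$\mathbb E(U')^2\le\mathbb EU^2\le(\|Q_+\|+d)^2+\|Q_-\|^2\le(x+d)^2.$$

Let $\xi$ be the bracket in (7). Since $D(U-Q)=D^2$,
$$\mathbb E\langle\xi,w\rangle=\mathbb E[Q(Q-r-\gamma U')]+\eta d^2\ge(1-\gamma)x^2-\gamma xd+\eta d^2-x\|r\|.$$
The quadratic form in $(x,d)$ is positive definite exactly when $\eta>\eta^*$. Choose $\epsilon>0$ so that it is at least $3\epsilon(x^2+d^2)$, and note that $x\|r\|\le\epsilon x^2+\|r\|^2/(4\epsilon)$.

The features have norm at most one, so
$$\mathbb E|\xi|^2\le\big(2x+(1+2\eta)d+\|r\|\big)^2\le K\big(x^2+d^2+\|r\|^2\big),\qquad K=5+(1+2\eta)^2.$$
For $\alpha\le\alpha_0:=2\epsilon/K$, expanding the square gives
$$\mathbb E|w-\alpha\xi|^2\le|w|^2-2\alpha\epsilon(x^2+d^2)+\alpha\Big(\frac1{2\epsilon}+2\epsilon\Big)\|r\|^2.$$
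Take full expectations and sum over $t<T$. The claim follows because $\mathbb E[Q^2+U^2]\le3(x^2+d^2)$.

**Part 2.** Let $c=2(1-\gamma)/\gamma$. Give the only logged action the feature $1/(1+c)$ and the other action the feature $1$. Their values are $\theta$ and $(1+c)\theta$, where $\theta=w/(1+c)$. For $\theta>0$, the exact actor gives the logged action probability $\min\{1,\lambda/(c\theta)\}$.

Whenever both sets of samples contain the other action, (7) multiplies $\theta$ by $1+\rho$, where
$$\rho=\frac{\alpha\,\big(\gamma(1+c)-1-\eta c^2\big)}{(1+c)^2}=\frac{\alpha c^2(\eta^*-\eta)}{(1+c)^2}>0.$$
Summing over the first step at which this fails, the probability that it ever fails is at most
$$\sum_{t\ge0}\frac{2\lambda}{c\,\theta_0(1+\rho)^t}.$$
This is below $1/2$ for large $\theta_0$. ∎

### A.5 Proof of Proposition 1

Only $a_0$ is logged. With $K=2/\gamma$, let the values of $a_0,a_1,a_2$ be $\theta$, $K\theta+u$ and $K\theta-u$. We maintain the following invariant: $\theta_t>\lambda$, and one of $a_1,a_2$ has value at most $\theta_t$. Initialize so that it holds.

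The other of those two actions, say $a_i$, then has value at least $(2K-1)\theta_t\ge3\theta_t$. The exact actor puts mass $\lambda/(Q_t(a_i)-\theta_t)<1$ on $a_0$ and the rest on $a_i$. Its mean value is $Q_t(a_i)-\lambda$. For every $N$, the mean target therefore satisfies
$$\bar y\ge\gamma\big(Q_t(a_i)-\lambda\big)\ge(4-\gamma)\theta_t-\lambda\ge2\theta_t.$$

Up to a constant, the expected critic loss is $(\theta-\bar y)^2+\eta P\,[Q(a_i)-\theta]_+^2$, where $P>0$ is the probability that $a_i$ is among the samples. Both terms can be made zero, because $u$ is free. Every minimizer thus has $\theta_{t+1}=\bar y\ge2\theta_t$ and $Q_{t+1}(a_i)\le\theta_{t+1}$, which restores the invariant. ∎
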